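\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assW}{Assumption W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\G}{\mathsf G}
\newcommand{\cc}{\mathsf c}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
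\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\theta}{\vartheta}
\renewcommand{\Re}{\operatorname{Re}}

\title{Nonparametric velocity estimation in stochastic convection-diffusion
equations beyond the observation window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary solution of a convection-diffusion equation with unit diffusivity,
driven by space-time white noise on a bounded connected domain of $\R^d$, is
observed in an arbitrarily small ball. We prove that its law there determines the
velocity field and the reaction coefficient in the whole domain, provided that they
are H\"older of order $\beta>1$ and $\beta-1$, respectively. This holds in every
dimension, for non-reversible dynamics, and without the gauge ambiguity left by
deterministic experiments in the same ball. From local measurements up to time $T$
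on a sufficiently fine design, a minimum distance estimator converges at rate
$(\log T)^{-\alpha}$ on any compact subset of the domain, for some $\alpha>0$
depending on that set. For $d\ge2$, no estimator beats $(\log T)^{-\beta}$ at a point
outside the closed ball. The minimax risk is thus logarithmic; its exact exponent is
not determined. The main tool is a Carleman estimate for a pair of heat equations in
doubled variables.
\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60H15, 35R30; secondary 62G05, 62C20\\
\textit{key words:} Stochastic convection-diffusion equation, local measurements,
identifiability, passive imaging, Carleman estimate, minimax lower bound.}

\section{Introduction}

A tracer carried by a current can usually be recorded in only a small part of the
region that it occupies. The fluctuations seen there were, however, generated
everywhere, and the current has shaped them on their way to the sensors. This paper
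asks what they reveal about the flow at places where nothing is measured.

We consider the stationary solution $X$ of
\begin{equation}\label{eq:spde}
\mathrm dX(t)=AX(t)\dd t+\mathrm dW(t),\qquad A=\Delta+\theta\cdot\nabla+c,
\end{equation}
on a bounded connected open set $\Lambda\subset\R^d$, $d\ge1$, with $C^2$ boundary and
Dirichlet conditions. Here $W$ is a cylindrical Brownian motion, and both the velocity
$\theta$ and the reaction coefficient $c$ are unknown functions. Data are collected in
an open ball $\cO$ with $\overline\cO\subset\Lambda$, called the \emph{window}. Its size
and position are arbitrary.

Inference for parabolic SPDEs was first developed for spectral observations
\cite{HR}. Altmeyer and Rei\ss{} \cite{AR} replaced these by local measurements, and
\cite{ATW} found the optimal rates for constant coefficients from $N$ such
measurements; see \cite{PR} for lower bounds under measurement noise. Our starting
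point is the work of Strauch and Tiepner \cite{ST}, who estimate a function-valued
velocity at the optimal rate $N^{-\beta/(2\beta+d)}$, $\beta\in(1,2]$, in the region
covered by the sensors. Elsewhere they use the nearest estimated value. This leaves a
term in the integrated risk that vanishes only if the sensors fill the domain
\cite[Corollary 3.4]{ST}. These works leave open whether the data identify $\theta$
away from the sensors at all.

The question is one of passive imaging. For waves, correlations of ambient noise are
known to determine the medium in several settings \cite{HLOS,AHN}. The usual argument
converts correlations into a response function and then solves a deterministic inverse
problem, for instance by boundary control \cite{Bel}. Convection causes two
difficulties. First, $A$ is not self-adjoint. For such operators, the results in
\cite{KL,KKLO} impose geometric control conditions, which a small window need not
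satisfy. Other results on convection terms use boundary data \cite{CNS,Bui} or a slab
with coefficients known near its faces \cite{ZDJ}. Second, the response function cannot
determine $\theta$. If $g>0$ is smooth and $g=1$ on $\cO$, then $A$ and $g^{-1}Ag$ respond
identically in $\cO$ to every source in $\cO$, although their velocities differ by
$2\nabla\log g$.

Our main finding is that the fluctuations overcome both difficulties: \emph{the law of
$X$ in the window determines $\theta$ and $c$ on all of $\Lambda$.} We assume only
exponential stability and the regularity used in \cite{ST}, namely that $\theta$ is
$\beta$-H\"older and $c$ is $(\beta-1)$-H\"older for some $\beta>1$. The result comes
with a single-logarithmic stability estimate on compact sets. For $d\ge2$,
$x\in\Lambda\setminus\overline\cO$ and observation of the window up to time $T\to\infty$,
we obtain
\begin{equation}\label{eq:rate}
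(\log T)^{-\beta}\lesssim\inf_{\hat\theta}\sup_{A}\E_A|\hat\theta(x)-\theta(x)|
\lesssim(\log T)^{-\alpha}
\end{equation}
over the classes defined in Section~\ref{sec:approach}, with some $\alpha>0$ depending
on $x$. The upper bound uses local measurements of $X$ alone, without the gradient and
Laplacian measurements of \cite{ATW,ST}.

For the proof, we attach to two operators with similar data a kernel $U(t,x,y)$ which
solves one heat equation in $x$ and the other in $y$. A priori it may grow like
$\e^{C/t}$. A Carleman estimate for the two equations together shows that it has
Gaussian bounds, and this forces it to be close to $g(x)$ times the heat kernel. The
Lyapunov equation for the stationary covariance then gives $g\approx1$.

Several ingredients have precursors. Intertwining kernels go back to the
Gel'fand--Levitan method. Continuation in two groups of variables is modelled on
Hartogs' theorem, and propagation of smallness in both variables of a kernel appears in
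\cite{AK}. As far as we recall, Green kernels solving a different equation in each
variable are also continued in a 2026 OpenAI preprint on the smooth anisotropic
Calder\'on problem; we could not consult it and use no result from it.
Lemma~\ref{lem:abstract} is an elementary version of H\"ormander's Levi form criterion
for overdetermined systems \cite{Hor}, and the Gaussian factor in our weight is that of
\cite{Esc}, with the opposite sign. The absence of a gauge has an analogue for
perturbations of the bilaplacian \cite{KLU}.

Section~\ref{sec:approach} defines the estimator. Upper and lower bounds follow in
Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:proofs} contains the
proofs.

\paragraph{Notation}
We write $\ip\cdot\cdot$ for the inner product of $L^2(\Lambda)$, and $\norm\cdot$ for
$L^2$ norms and operator norms. Operators are identified with their integral kernels,
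and $\one_V$ is multiplication by the indicator of $V$. The H\"older space of order
$\beta$ on $\overline\Lambda$ is $\mathcal H(\beta)$. On $\mathbb C^k$, the dot product
is bilinear and $|\cdot|$ is the Hermitian norm. Positive constants $C$ (large) and $\cc$
(small) may change from line to line. Finally, $q_t(v)=(4\pi t)^{-d/2}\e^{-|v|^2/(4t)}$,
and $\G_t(v)=t^{-d/2}\e^{-\cc|v|^2/t}$ is a generic Gaussian majorant.

\section{Global estimation approach}\label{sec:approach}

For $\beta>1$ and $L\ge1$, let $\cA=\cA(\beta,L)$ be the set of operators $A$ as in
\eqref{eq:spde}, with domain $H^1_0(\Lambda)\cap H^2(\Lambda)$ and semigroup $S(t)$,
such that
\[
\norm\theta_{\mathcal H(\beta)}\le L,\qquad \norm c_{\mathcal H(\beta-1)}\le L,\qquad
\norm{S(t)}\le L\e^{-t/L}\quad(t\ge0).
\]
The last condition holds for large $L$ if, for example, $c\le\frac12\nabla\cdot\theta$.
Let $\PP_A$ be the law of $X(t)=\int_{-\infty}^tS(t-s)\dd W(s)$, understood as a Gaussian
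process indexed by test functions. For $t\ge0$,
\[
\E_A\big[\ip{X(s)}z\ip{X(s+t)}{z'}\big]=\ip{\Gamma_A(t)z}{z'},\qquad
\Gamma_A(t)=S(t)Q,\quad Q=\int_0^\infty S(s)S(s)^*\dd s .
\]
The operator $Q$ maps the domain of $A^*$ into that of $A$, and
\begin{equation}\label{eq:lyap}
AQ+QA^*=-I .
\end{equation}
We compare covariance kernels on the window by the seminorm
\[
\norm\Gamma_\cO^2=\int_0^2t^{d+1}\int_{\cO\times\cO}\Gamma(t,x,y)^2\dd x\dd y\dd t .
\]

\paragraph{The minimum distance estimator}
Given a point spread function $K$ and a resolution $\delta>0$, put
$K_{\delta,x_k}=\delta^{-d/2}K(\delta^{-1}(\cdot-x_k))$. We observe
\[
X_{\delta,k}(t)=\ip{X(t)}{K_{\delta,x_k}},\qquad 0\le t\le T,\quad k=1,\dots,N .
\]
For $x\in\cO$, let $x_{k(x)}$ be the nearest location, with ties broken by the index, and
set
\[
\hat\Gamma(t,x,y)=\frac{\delta^{-d}}{T-2}\int_0^{T-2}
X_{\delta,k(x)}(s+t)X_{\delta,k(y)}(s)\dd s,\qquad 0<t\le2 .
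\]
Let $\hat A=\Delta+\hat\theta\cdot\nabla+\hat c$ be an $\cA$-valued statistic with
\begin{equation}\label{eq:est}
\norm{\Gamma_{\hat A}-\hat\Gamma}_\cO\le
\inf_{A\in\cA}\norm{\Gamma_A-\hat\Gamma}_\cO+T^{-1/2}.
\end{equation}
By separability it can be selected measurably from a countable subset of $\cA$.

\section{Identifiability and convergence: Upper bound results}\label{sec:upper}

\begin{theorem}\label{thm:stab}
Let $d\ge1$, $\beta>1$, and let $\cJ\subset\Lambda$ be compact. There are $C,\alpha>0$,
depending only on $\Lambda,\cO,\cJ,\beta,L$, such that $A_1,A_2\in\cA$ and
$\norm{\Gamma_{A_1}-\Gamma_{A_2}}_\cO\le\epsilon\le1/2$ imply
\[
\sup_{\cJ}\big(|\theta_1-\theta_2|+|c_1-c_2|\big)\le C|\log\epsilon|^{-\alpha}.
\]
In particular, if the two stationary solutions have the same law on $[0,2]\times\cO$,
then $\theta_1=\theta_2$ and $c_1=c_2$ on $\Lambda$.
\end{theorem}

To turn this into a risk bound, we need the following conditions on the design.

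\begin{assW}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $K\in L^2(\R^d)$ has compact support, and $\int K=1$.
\item The locations $x_k$ and the supports of the $K_{\delta,x_k}$ lie in $\cO$.
\item Every point of $\cO$ is within distance $h$ of some $x_k$.
\end{enumerate}
\end{assW}

Condition (i) says that the sensors record local averages. It differs from the
assumption in \cite{ST}, where $K$ has integral zero. The sensors may be far apart
relative to their size.

\begin{theorem}\label{thm:upper}
Grant Assumption W. Let $T\ge3$ and $r_T:=\delta+h+\delta^{-d}T^{-1/2}\le1/4$. For $\cJ$
and $\alpha$ as in Theorem~\ref{thm:stab}, and with $C$ now depending also on $K$,
\[
\sup_{A\in\cA}\E_A\Big[\sup_\cJ\big(|\hat\theta-\theta|+|\hat c-c|\big)\Big]
\le C|\log r_T|^{-\alpha}.
\]
The bound is of order $(\log T)^{-\alpha}$ whenever $r_T$ decays like a power of $T$,
for instance if $\delta\asymp h\asymp T^{-1/(2d+2)}$.
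\end{theorem}

The gauge is fixed by knowledge of the noise level. If that level is an unknown
function, we can say exactly what remains identifiable.

\begin{corollary}\label{cor:noise}
For $j=1,2$, let $X_j$ be the stationary solution of
$\mathrm dX_j=A_jX_j\dd t+\sigma_j\dd W$, where $A_j\in\cA$ and
$\sigma_j\in\mathcal H(\beta+1)$ is positive on $\overline\Lambda$. Then $X_1$ and $X_2$
have the same law on $[0,2]\times\cO$ if and only if
\[
\sigma_1=\sigma_2\ \text{on }\cO\qquad\text{and}\qquad
\sigma_1^{-1}A_1\sigma_1=\sigma_2^{-1}A_2\sigma_2\ \text{on }\Lambda .
\]
In that case $\theta_1$ and $\theta_2$ have the same vorticity. If both are also
divergence free, then $(\theta_1,c_1,\sigma_1)=(\theta_2,c_2,\sigma_2)$ on $\Lambda$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}

Inside the window, a fixed time horizon suffices for consistency \cite{ST}. Outside, a
long horizon is necessary and no polynomial rate is possible, even at infinite spatial
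resolution.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\beta>1$ and $x_0\in\Lambda\setminus\overline\cO$. There is $\cc>0$ such
that, for all $T\ge3$,
\[
\inf_{\hat\theta}\sup_{A\in\cA}
\PP_A\big(|\hat\theta(x_0)-\theta(x_0)|\ge\cc(\log T)^{-\beta}\big)\ge\frac14 .
\]
The infimum runs over all estimators based on $\ip{X(t)}z$, $0\le t\le T$,
$z\in L^2(\cO)$. The bound remains true if $\theta$ is known to be divergence free and
$c=-1$.
\end{theorem}

\begin{remark}[the exponent]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:rate}. Our $\alpha$ is not
explicit, and the proof lets it deteriorate as $\cJ$ approaches $\partial\Lambda$. We do
not know whether $\alpha=\beta$ is attainable. We also make no claim about the cost of
computing \eqref{eq:est}.
\end{remark}

\section{Technical supplement: Auxiliary results and proofs}\label{sec:proofs}

\subsection{Standard estimates}

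The following facts hold uniformly over $\cA$, for $A$ and for $A^*$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $t\le4$ we have $\norm{A^kS(t)}\le C_kt^{-k}$ and
$\norm{S(t)}_{L^2\to C^1(\overline\Lambda)}\le Ct^{-C}$, and
$\norm z_{H^2}\le C\norm{Az}$ on the domain of $A$ \cite[Chapters 2--3]{Lun}. The kernel
of $S(t)$ satisfies $0\le p(t,x,y)\le Ct^{-d/2}\e^{-2|x-y|^2/(9t)}$ for $t\le4$
\cite[Chapter 6]{Ouh}, and hence $p\le C\e^{-t/L}$ for $t\ge1$.
\item\label{F2} If $|(\partial_t-\Delta)u|\le C(|u|+|\nabla u|)+\eta$ on a parabolic
cylinder of radius $r\le1$, then $|u|+r|\nabla u|\le C(\bar u+r^2\eta)$ on the cylinder
of half the radius, where $\bar u$ is the quadratic mean of $u$ on the larger one
\cite[Chapter 7]{Lie}.
\item\label{F3} For a ball $B\subset\Lambda$ and $t\le1$, the observability inequality
$\norm{S(t)z}^2\le C\e^{C/t}\int_0^t\norm{\one_BS(s)z}^2\dd s$ holds
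\cite{FI}, \cite[Section 1]{FG}.
\item\label{F4} There is a smooth positive function $\mathsf a$ on $[\frac12,4]$ with
$\mathsf a'>0$ and the following property \cite{FI}, \cite[Section 7]{LL}. Let $t\le1$,
$\Theta(s)=t/(t^2-16(s-t)^2)$ and $\lambda\ge\lambda_0(d)$. For $u$ with compact spatial
support in $\{\frac12<|x|<4\}$, and with integration over $|s-t|<t/4$,
\[
\iint\e^{-2\lambda\Theta\mathsf a(|x|)}\big((\lambda\Theta)^3u^2+\lambda\Theta|\nabla u|^2\big)
\le C\iint\e^{-2\lambda\Theta\mathsf a(|x|)}|(\partial_s-\Delta)u|^2 .
\]
\item\label{F5} There is $\mu\in(0,1)$ such that, for concentric balls and $r\le1$, the
bounds $|\Delta u|\le C(|u|+|\nabla u|)+\eta$ and $|u|\le1$ on $B_{4r}$, and $|u|\le\eta$
on $B_r$, imply $|u|\le C\eta^\mu$ on $B_{2r}$. This three-ball inequality follows from
\cite[Sections 3 and 5]{LL}, scaling and interior estimates.
\end{enumerate}
For $x$ in a compact subset of $\Lambda$ and $t\le4$, facts \ref{F1}, \ref{F2} and
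Duhamel's formula give
\begin{equation}\label{eq:pq}
|\nabla_xp(t,x,y)|\le Ct^{-1/2}\G_t(x-y),\qquad
|p(t,x,y)-q_t(x-y)|\le C\sqrt t\,\G_t(x-y).
\end{equation}
Since $\Gamma_A(t,x,y)=\int_0^\infty\ip{p(t+s,x,\cdot)}{p(s,y,\cdot)}\dd s$, it follows
that
\begin{equation}\label{eq:lip}
\norm{\Gamma_A(t)}_{C^1(\cO\times\cO)}\le Ct^{-(d+1)/2},\qquad t\le2 .
\end{equation}
By \emph{interpolation} we mean the following consequence of mollification. A function
bounded by $M$ in a H\"older norm of order greater than $k$, and by $\eta\le M$ in a weak
norm, has derivatives of order at most $k$ bounded by $C\eta^\cc M^{1-\cc}$. The weak
norm may be an $L^2$ norm, the operator norm of a kernel or, on a smaller set, a negative
Sobolev norm.

\subsection{The transfer kernel}

Until the end of the proof of Theorem~\ref{thm:stab}, fix $A_1,A_2$ and $\epsilon$ as in
that theorem, and write $S_j,p_j,Q_j,\Gamma_j$ for the associated objects. We may assume
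that $\epsilon>0$ is small. Constants never depend on $A_1,A_2,\epsilon$ or $t$. Let
$\cO_1$ and $\cO_0$ be the balls concentric with $\cO$ of half and a quarter of its
radius, and put $\one_0=\one_{\cO_0}$. We first recover the response function from the
covariance.

\begin{lemma}\label{lem:response}
For $t\le2$ and $k=0,1$, the kernels $\partial_t^k(p_1-p_2)$ and $\Gamma_1-\Gamma_2$ are
bounded by $C\epsilon^\cc t^{-C}$ on $\cO_0\times\cO_0$.
\end{lemma}

\begin{proof}
Interpolation on $[t/2,t]$ gives
$\norm{\one_\cO\partial_t^k(\Gamma_1-\Gamma_2)(t)\one_\cO}\le C\epsilon^\cc t^{-C}$ for
$k\le2$. With \eqref{eq:lip}, this proves the claim on $\Gamma_1-\Gamma_2$.

Let $z,z'\in H^2$ have compact support in $\cO$. Put $\mathcal B=A_1-A_2$ and
$F_j(t)=-\Gamma_j'(t)z-\Gamma_j(t)A_1^*z$. Then $F_j'=A_jF_j$, and $F_1=S_1(t)z$ by
\eqref{eq:lyap}. In $L^2(\cO)$, both $F_1-F_2$ and its derivative are bounded by
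$C\epsilon^\cc t^{-C}\norm z_{H^2}$. Moreover,
\[
\ip{F_1}{\mathcal B^*z'}=\ip{F_1'-F_2'}{z'}-\ip{F_1-F_2}{A_2^*z'},\qquad
\norm{F_1-z}\le Ct\norm z_{H^2}.
\]
Choosing for $t$ a small power of $\epsilon$, we obtain
\begin{equation}\label{eq:B}
|\ip{\mathcal Bz}{z'}|\le C\epsilon^\cc\norm z_{H^2}\norm{z'}_{H^2}.
\end{equation}
Now let $t\le2$ be arbitrary, let $z$ be supported in $\cO_1$, and let
$\chi\in C_c^\infty(\cO)$ equal one on $\cO_1$. By \eqref{eq:lyap},
$S_2(t)z=F_2+\Gamma_2(t)\mathcal B^*z$, so that
\[
\ip{(S_2-S_1)(t)z}{z'}=\ip{F_2-F_1}{z'}+\ip z{\mathcal B\chi Q_2S_2(t)^*z'} .
\]
We have $\norm{Q_2S_2(t)^*z'}_{H^2}\le Ct^{-1}\norm{z'}$ by \eqref{eq:lyap} and \ref{F1}.
By \eqref{eq:B}, the right-hand side is therefore at most
$C\epsilon^\cc t^{-C}\norm z_{H^2}\norm{z'}$. Interpolate in space and then in time.
\end{proof}

Set $\tau=|\log\epsilon|^{-1/2}$. We write $F\approx F'$ if $F-F'$ is bounded by
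$C\e^{-\cc/\tau^2}$. Such bounds survive multiplication by $\e^{C/\tau}$.

\begin{lemma}\label{lem:U}
There are operators $U_t$, $t\ge4\tau$, with $U_{t+s}=U_tS_1(s)$, whose kernels satisfy
the following pointwise relations for $16\tau\le t\le1$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $(\partial_t-A^*_{1,y})U=0$ and $E:=(\partial_t-A_{2,x})U\approx0$;
\item $U\approx p_1$ for $x\in\cO_0$, and $U\approx p_2$ for $y\in\cO_0$;
\item $|U(t,x,y)|\le C\e^{C_*/t}$ for a constant $C_*\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work first in operator norm. By \ref{F3}, there is a linear map
$\mathcal E\colon L^2((\tau,2\tau)\times\cO_0)\to L^2(\Lambda)$ of norm at most
$C\e^{C/\tau}$ with $\mathcal E[\one_0S_2(\cdot)z]=S_2(2\tau)z$ for all $z$. Define
\[
Vz=\mathcal E[\one_0S_1(\cdot)z],\qquad U_t=S_2(\tau)VS_1(t-3\tau).
\]
For $4\tau\le t\le1$,
\[
(U_t-S_2(t))\one_0=S_2(\tau)\,\mathcal E\big[\one_0(S_1-S_2)(\cdot+t-3\tau)\one_0\big].
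\]
Lemma~\ref{lem:response} thus gives $U_t\one_0\approx S_2(t)\one_0$ and
$(\partial_t-A_2)U_t\one_0\approx0$. Applying \ref{F3} to $S_1^*$ shows that every
bounded operator $F$ satisfies
\[
\norm{FS_1(t/2)}\le C\e^{C/t}\sup_{s\le t/2}\norm{FS_1(s)\one_0}.
\]
For $t\ge8\tau$, take for $F$ the values at time $t/2$ of $U$, $\one_0(U-S_1)$ and
$(\partial_t-A_2)U$. This yields $\norm{U_t}\le C\e^{C/t}$,
$\one_0U_t\approx\one_0S_1(t)$ and $(\partial_t-A_2)U_t\approx0$. By Duhamel's formula,
$U_t\approx S_2(t/4)U_{t/2}S_1(t/4)$ for $t\ge16\tau$, and the last kernel is bounded by
$C\e^{C/t}$. All kernels involved have Lipschitz norm at most $C\e^{C/\tau}$ by
\ref{F1}. Interpolation makes the relations pointwise.
\end{proof}

From now on, a statement holds \emph{for admissible $t$} if it holds for
$\tau^\alpha\le t\le t_0$. The constants $\alpha,t_0>0$ will be decreased finitely many
times. Upper bounds for $U$ extend to $t_0\le t\le1$ by (iii), and
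$|E|\le C\e^{-\cc/t^2}$ throughout. In the variables $m=(x+y)/2$ and $v=x-y$, we have
\[
\tfrac12(\Delta_x-\Delta_y)=\nabla_v\cdot\nabla_m,\qquad
\tfrac12(\Delta_x+\Delta_y)=\Delta_v+\tfrac14\Delta_m .
\]
As $\theta_j\in C^1$, the half-difference and half-sum of the equations in (i) show that
\begin{equation}\label{eq:system}
\nabla_v\cdot\nabla_mU\qquad\text{and}\qquad(\partial_t-\Delta_v-\tfrac14\Delta_m)U
\end{equation}
both have the form $\nabla_v\cdot(bU)+\nabla_m\cdot(b'U)+b''U\pm E/2$ with bounded
$b,b',b''$.

\subsection{A Carleman estimate for the pair of equations}

The first lemma concerns quadratic weights on balls $B_R\subset\R^k$ centred at zero.

\begin{lemma}\label{lem:abstract}
Let $M,R\ge1$, and let $\varphi(z)=\zeta_0\cdot z+\frac12Hz\cdot z$ be real, with $H$
symmetric and $|H|\le M$. Let $P_1,P_2$ be polynomials of degree at most two with
$|\nabla^2P_j|\le R^{-3}$. For $\xi\in\R^k$, put $\zeta=\zeta_0+\ii\xi$ and
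$\mathsf m_j(\xi)=|\nabla P_j(\zeta)|$, and assume:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\mathsf m_j(\xi)\ge1$ for all $\xi$ and $j$;
\item if $|P_j(\zeta)|\le R^3\mathsf m_j(\xi)$ for $j=1,2$, then there are
$a_j\in\mathbb C$ with $|a_j|\mathsf m_j(\xi)\le M$ such that
$Z=\sum_ja_j\nabla P_j(\zeta)$ satisfies $HZ\cdot\bar Z\le-1$.
\end{enumerate}
Let $u\in L^2(B_{2R})$ solve
$P_j(\partial)u=\sum_l(\partial_lP_j)(\partial)(b_{jl}u)+b_{j0}u+F_j$ for $j=1,2$, with
coefficients $b_{jl},b_{j0}$ bounded by $R^{-3}$. Then, with $C_0=C_0(k,M)$,
\[
\norm{\e^{-\varphi}u}_{L^2(B_R)}\le C_0\mathcal R,\qquad
\mathcal R:=R^{-1}\norm{\e^{-\varphi}u}_{L^2(B_{2R})}
+\sum_j\norm{\e^{-\varphi}F_j}_{L^2(B_{2R})}.
\]
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(B_{2R})$ be a standard cut-off equal to one on $B_R$, and put
$w=\chi\e^{-\varphi}u$. Leibniz' rule, with all derivatives moved to the left, gives
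\[
P_j(\zeta_0+\partial)w+\sum_l(\partial_lP_j)(\zeta_0+\partial)\big((Hz)_lw\big)
=\sum_l(\partial_lP_j)(\zeta_0+\partial)g_{jl}+g_{j0},
\]
where each $g$ has $L^2$ norm at most $C\mathcal R$. Indeed, derivatives of $\chi$
contribute a factor $CR^{-1}$, and the terms containing $\nabla^2P_j$ a factor at most
$CR^{-3}R^2$. Let $L_j=P_j(\zeta)+\ii\nabla P_j(\zeta)\cdot H\nabla_\xi$. Taking Fourier
transforms, we get $\norm{\mathsf m_j^{-1}L_j\hat w}\le C\mathcal R$. We also have
$\norm{\nabla\hat w}\le2R\norm{\hat w}$.

For $\xi'\in\R^k$, set $\zeta'=\zeta_0+\ii\xi'$, $V=\chi(\cdot-\xi')\hat w$ and
\[
\eta(\xi')^2=\int_{|\xi-\xi'|<2R}\Big(\sum_j|\mathsf m_j^{-1}L_j\hat w|^2
+R^{-2}|\hat w|^2+R^{-4}|\nabla\hat w|^2\Big)\dd\xi .
\]
It suffices to show $\norm V\le C\eta(\xi')$, since squaring and integrating over $\xi'$
then gives the lemma. On the support of $V$, the operator
\[
L_j'=P_j(\zeta')+\ii\nabla P_j(\zeta')\cdot(\xi-\xi'+H\nabla_\xi)
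\]
differs from $L_j$ by $O(R^{-1})+O(R^{-2})\nabla_\xi$, and $\mathsf m_j$ is comparable to
$\mathsf m_j(\xi')$. Hence $\norm{L_j'V}\le C\mathsf m_j(\xi')\eta$. If
$|P_j(\zeta')|>R^3\mathsf m_j(\xi')$ for some $j$, then
\[
\norm V\le CR^{-3}(\eta+R\norm V+\norm{\nabla V})\le C\eta .
\]
Otherwise use (b), and put
$L'=\sum_ja_jL_j'=\mathrm{const}+\ii Z\cdot(\xi-\xi'+H\nabla_\xi)$. Then
$[L'^*,L']=-2HZ\cdot\bar Z\ge2$, so that $\norm V\le\norm{L'V}\le C\eta$.
\end{proof}

We apply this to \eqref{eq:system} with the weight
\begin{equation}\label{eq:weight}
\varphi(t,v,m)=\frac{f(t,m)-|v|^2/8}{t},\qquad f=\e^\psi .
\end{equation}
Put $\ell=|\nabla_m\psi|^{-1}$, $a=f/\ell^2$, $n=f/t$ and $\nu=n+|v|^2/t$. We require
that $f\le1$, $\ell\le1$, $a\le a_0$ and
\begin{equation}\label{eq:cond}
\ell^j|(t\partial_t)^i\nabla_m^j\psi|\le M_0\gamma_1^i\quad(1\le i+j\le3),\qquad
\ell^2\nabla_m^2\psi\le\frac{I}{8(2+a)} .
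\end{equation}
Around a given point, introduce \emph{local coordinates} in which $t$, $v$ and $m$ are
measured in the units $t/\sqrt\nu$, $\sqrt t$ and $\ell/\sqrt n$, evaluated at that point.
Let $\cQ_R$ be the ball of radius $R$ in these coordinates. By \eqref{eq:cond}, the three
units vary on $\cQ_R$ by a factor $1+O(R/\sqrt n)$.

\begin{lemma}\label{lem:carleman}
There are $\gamma_1\in(0,\frac12]$ and $C_0$, depending only on $d,a_0,M_0$, such that
for every $R\ge1$ there is $n_0$ with the following property. If $n\ge n_0$ at the centre
of $\cQ_{2R}$, and if the equations \eqref{eq:system} and the above conditions on $f$ hold
on $\cQ_{2R}$, then
\[
\norm{\e^{-\varphi}U}_{L^2(\cQ_R)}\le\frac{C_0}R\norm{\e^{-\varphi}U}_{L^2(\cQ_{2R})}
+C_0\norm{\e^{-\varphi}E}_{L^2(\cQ_{2R})}.
\]
\end{lemma}

\begin{proof}
In local coordinates, the second derivatives of $\varphi$ are $O(1)$ and the third
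derivatives are $O(n^{-1/2})$. For large $n_0$ we may therefore replace $\varphi$ by its
quadratic Taylor polynomial, whose Hessian we call $H$. Multiply the two equations by
$\ell\sqrt t/n$ and $t/\sqrt\nu$, respectively. Their symbols become
\[
P_1=n^{-1/2}\zeta_v\cdot\zeta_m,\qquad
P_2=\zeta_t-\nu^{-1/2}\Big(\zeta_v\cdot\zeta_v+\frac a4\zeta_m\cdot\zeta_m\Big).
\]
The lower order terms take the form required in Lemma~\ref{lem:abstract}, with
coefficients $O(\sqrt t+\ell/\sqrt n)=O(n^{-1/2})$. Also $|\nabla^2P_j|=O(n^{-1/2})$.

Write $\zeta_v=\sqrt n\,\sx$, $\zeta_m=\sqrt n\,\sy$, $\tilde v=v/\sqrt f$ and
$\omega=\sqrt{\nu/n}=(1+|\tilde v|^2)^{1/2}$. Since $\Re\zeta$ is the gradient of
$\varphi$, we have $\Re\sx=-\tilde v/4$ and $\sy=e+\ii\mu$, where $e=\ell\nabla_m\psi$ is
a unit vector and $\mu\in\R^d$. In the order $(t,v,m)$,
\[
\nabla P_1=(0,\sy,\sx),\qquad\omega\nabla P_2=(\omega,-2\sx,-\tfrac a2\sy),
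\]
which proves (a). Furthermore,
\[
P_1=\sqrt n\,\sx\cdot\sy,\qquad
\omega\Re P_2=\sqrt n\Big(|\sx|^2-1+t\partial_t\psi-\frac a4(1-|\mu|^2)\Big).
\]
Suppose that $|P_j|\le R^3\mathsf m_j$ for $j=1,2$, and let
$\varepsilon=R^3n^{-1/2}+\gamma_1$. As $\omega\le1+4|\sx|$, the second identity shows that
$|\sx|$, $a|\mu|^2$ and $\omega$ are bounded. Consequently,
\begin{equation}\label{eq:char}
|\sx|^2=1+\frac a4(1-|\mu|^2)+O(\varepsilon),\qquad\sx\cdot\sy=O(\varepsilon|\sy|).
\end{equation}
We choose
\[
Z=\nabla P_1+\lambda\omega\nabla P_2,\qquad\lambda=\frac{e\cdot\sx}{1+\frac a2e\cdot\sy}.
\]
Then $Z_t=\lambda\omega$, $e\cdot Z_m=\lambda$ and
$Z_v-\lambda\tilde v=\sy+2\lambda\bar\sx$. By \eqref{eq:char}, $\lambda$ is bounded and
\begin{equation}\label{eq:lambda}
a|\lambda|^2\le\frac{a(1+a/4)}{(1+a/2)^2}+O(\varepsilon)=1-\frac4{(2+a)^2}+O(\varepsilon).
\end{equation}
It follows that
$|Z_m|^2\le2|\sx|^2+\frac12a^2|\lambda|^2|\sy|^2\le2+a+O(\varepsilon)$.
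Differentiating $|v|^2/(8t)$ and $\e^{\psi-\log t}$ twice, we find
\begin{align*}
-HZ\cdot\bar Z&=\tfrac14|Z_v-\lambda\tilde v|^2-|e\cdot Z_m-\lambda|^2-|\lambda|^2
-\ell^2\nabla_m^2\psi\,Z_m\cdot\bar Z_m+O(\varepsilon)\\
&\ge\tfrac14|\sy|^2+|\lambda|^2(|\sx|^2-1)+\Re(\bar\lambda\,\sx\cdot\sy)
-\tfrac18-C\varepsilon\\
&\ge\tfrac18+\tfrac14(1-a|\lambda|^2)|\mu|^2-C\varepsilon|\sy| .
\end{align*}
By \eqref{eq:lambda}, this is at least $\cc|\sy|^2$ once $\varepsilon$ is small. On the
other hand, $\mathsf m_1+|\lambda|\omega\mathsf m_2\le C|\sy|$. Dividing $Z$ by
$\sqrt\cc\,|\sy|$ gives (b), with $M$ depending only on $d,a_0,M_0$.
\end{proof}

\subsection{Gaussian bounds for the transfer kernel}

The Carleman estimate needs a preliminary bound, which comes from one equation at a time.

\begin{lemma}\label{lem:one}
Let $r,t\le1$, $M\ge r^2$ and $0<\varkappa\le1/8$. For times $s\in(t/2,5t/4)$, suppose
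that $|(\partial_s-\Delta)u|\le C(|u|+|\nabla u|+1)$ and $|u|\le\e^{M/t}$ on $B_{4r}$, and
that $|u|\le1$ on $B_r$. Then
\[
|u(t,\cdot)|\le C'\e^{C_1\varkappa M/t}\quad\text{on }B_{(1+\varkappa)r},
\]
where $C_1=C_1(d)$ and $C'$ does not depend on $t$ or $u$.
\end{lemma}

\begin{proof}
By scaling, assume that $r=1$. We may also assume that $t$ is small. Apply \ref{F4} to
$\chi u$, where $\chi=1$ for $1-\varkappa\le|x|\le3$ and $\chi$ is supported in
$1-2\varkappa\le|x|\le7/2$. Absorb the lower order terms, and bound $\nabla u$ in the
cut-off terms by \ref{F2}. As $\Theta\ge1/t$, the right-hand side is at most
\[
C't^{-C}\big(\e^{-2\lambda\mathsf a(1-2\varkappa)/t}+\e^{2(M-\lambda\mathsf a(3))/t}\big).
\]
The first term dominates if $\lambda=C(d)M$. On the left, keep only the region
$|s-t|\le t^2$, $1-\varkappa\le|x|\le1+2\varkappa$, where $\Theta\le1/t+C$. The $L^2$ norm
of $u$ on this region is then at most $C't^{-C}\e^{C(d)\varkappa M/t}$. Conclude by
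\ref{F2}, absorbing powers of $t$ into the exponential.
\end{proof}

Call a set $V\subset\Lambda$ \emph{reached} if there are constants $C,\kappa$ such that,
for admissible $t$,
\begin{equation}\label{eq:reached}
|U(t,x,y)|\le Ct^{-\kappa}\e^{-|x-y|^2/(5t)}\qquad\text{whenever }x\in V\text{ or }y\in V .
\end{equation}

\begin{proposition}\label{prop:gauss}
Every compact subset of $\Lambda$ is reached.
\end{proposition}

\begin{proof}
The ball $\cO_0$ is reached, by Lemma~\ref{lem:U}(ii) and \ref{F1}. Let $B$ be a reached
ball of radius $R_0\le1$ whose fivefold dilate lies in $\Lambda$. We show that
$B(x_0,\rho_*)$ is reached for each $x_0\in\partial B$, where $\rho_*>0$ depends only on
$d,R_0,C_*$. Since $\Lambda$ is connected, the proposition follows by moving a small ball
in finitely many steps of length $\rho_*/2$. In this proof, the constants $C$ and $C_2$
depend only on $d,R_0,C_*$. The constants $C'$ may also depend on the parameters chosen
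below and on those in \eqref{eq:reached} for $B$.

Choose coordinates with $x_0=0$ and $B=\{b<0\}$, where $b(x)=x_d+|x|^2/(2R_0)$. Then
$\operatorname{dist}(x,B)\le b(x)_+$ and
\begin{equation}\label{eq:b}
\tfrac12\big(b(x)+b(y)\big)=b(m)+|v|^2/(8R_0).
\end{equation}
For a small $\rho>0$ and $j=1,2$, let
\[
\Omega_j=\big\{(m,v):\ b(m)+|m|^2<(j+1)\rho^2,\ \ b(m)>-j\rho^2/R_0,\ \ |v|<j\rho\big\}.
\]
We have $\overline\Omega_1\subset\Omega_2$, and $|m|\le C\rho$ on $\Omega_2$.

\medskip\noindent\emph{Step 1: a bound with a small exponential loss.}
We claim that, on $\Omega_2$,
\begin{equation}\label{eq:prelim}
|U|\le C't^{-\kappa}\exp\big((C_2\rho^{8/3}-|v|^2/7)/t\big).
\end{equation}
This is known if $x$ or $y$ lies in $B$. Otherwise, both points are within $C\rho^2$ of
$B$, by \eqref{eq:b}. Lemma~\ref{lem:one} in the first variable, with $r=R_0$, $M=2C_*$
and $\varkappa=C\rho^2$, gives $|U(t,x,y')|\le C'\e^{C\rho^2/t}$ for all $y'\in\Lambda$.
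Next, take the ball of radius $r=\rho^{4/3}$ inside $B$ that is closest to $y$. For $y'$
in this ball and $s\le5t/4$, we have $|x-y'|^2/(5s)\ge(|v|^2/7-Cr^2)/t$. Apply
Lemma~\ref{lem:one} to $U(\cdot,x,\cdot)$ divided by
$C't^{-\kappa}\e^{(Cr^2-|v|^2/7)/t}$, with $M=C\rho^2$ and $\varkappa=C\rho^{2/3}$. This
proves \eqref{eq:prelim}.

\medskip\noindent\emph{Step 2: a family of weights.}
Let $u(m)=u_0\big(\rho^{-2}(b(m)+|m|^2)-1\big)$ with $u_0=(8+8/R_0)^{-1}$. On $\Omega_2$ we
have $|u|\le1/4$, $|\nabla u|\asymp\rho^{-2}$ and $|\nabla^2u|\le C\rho^{-2}$. For
$\gamma\in(0,1)$ and $0<\sigma\le t$, define $r=r(t,m)>0$ and $f_\sigma$ by
\begin{equation}\label{eq:r}
u(m)=r-(k/r)^\gamma,\qquad k=(\sigma/t)^{\gamma_1},\qquad f_\sigma=\rho^{5/2}r^2 .
\end{equation}
Then $u\le r\le5/4$ and $D:=r+\gamma(k/r)^\gamma\le3$. As a function of $(\log r,\log k)$,
the expression $r-(k/r)^\gamma$ has all derivatives of positive order bounded by $D$, and
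its derivative in $\log r$ equals $D$. Implicit differentiation gives
\[
\partial_u\log r=\frac1D,\qquad\partial_u^2\log r\le\frac\gamma{D^2},\qquad
0\le\partial_{\log k}\log r\le1,\qquad D^j|\partial_u^j\partial_{\log k}^i\log r|\le C
\]
for $1\le i+j\le3$. So $\psi=\log f_\sigma$ satisfies the first condition in
\eqref{eq:cond}, with $M_0=C$. Using $r\le D$, we also get
\[
\ell=\frac D{2|\nabla u|}\le C\rho^2,\qquad a\le a_0:=C\rho^{-3/2},\qquad
a\ell\le C\rho^{1/2},\qquad\ell^2\nabla_m^2\psi\le\Big(\frac\gamma2+C\ell\Big)I .
\]
All constants here are independent of $\gamma,\gamma_1,\sigma$. Fix $\rho$ so small that
$f_\sigma,\ell\le1$, $C(2+a)\ell\le1/16$ and
\begin{equation}\label{eq:rho}
C_2\rho^{8/3}\le\min\big(u_0^2\rho^{5/2},\rho^2/56\big).
\end{equation}
With $\gamma=1/(8(2+a_0))$, the second condition in \eqref{eq:cond} holds as well. Now take
$\gamma_1$ from Lemma~\ref{lem:carleman}. Note that $f_{2\sigma}\le2f_\sigma$ for
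$t\ge2\sigma$.

\medskip\noindent\emph{Step 3: a polynomial bound.}
Let $\varphi_\sigma$ be the weight \eqref{eq:weight} built from $f_\sigma$. For
$\tau^\alpha\le\sigma\le1$, put
\[
w_\sigma=\e^{-\varphi_\sigma}U,\qquad I(\sigma)=\int_\sigma^1\int_{\Omega_2}w_\sigma^2,\qquad
\mathcal Z=\{t\ge2\sigma,\ f_\sigma/t\ge n_0,\ (m,v)\in\Omega_1\}.
\]
Choose a maximal family of disjoint balls $\cQ_{R/4}$ with centres in $\mathcal Z$. If
$n_0$ is large, the slow variation of the units shows that the corresponding $\cQ_R$ cover
$\mathcal Z$. It also shows that the $\cQ_{2R}$ lie in $(\sigma,1)\times\Omega_2$, with
overlap bounded in terms of $d$. Fix $R$ large and then $n_0$, and sum the squared
estimates of Lemma~\ref{lem:carleman}. This gives
\[
\int_{\mathcal Z}w_\sigma^2\le\tfrac12I(\sigma)+C'.
\]
Every other point of $(\sigma,1)\times\Omega_2$ falls under one of five cases.
\begin{enumerate}[label=(\arabic*),nosep]
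\item $t<2\sigma$. Then $k\ge1/2$, and \eqref{eq:r} with $|u|\le1/4$ forces $r\ge1/2$.
\item $b(m)+|m|^2\ge2\rho^2$. Then $r\ge u\ge u_0$.
\item $|v|\ge\rho$.
\item $b(m)\le-\rho^2/R_0$. Then $x$ or $y$ lies in $B$, by \eqref{eq:b}.
\item $t\ge2\sigma$ and $f_\sigma/t<n_0$. Then $|w_\sigma|\le\e^{n_0}|w_{2\sigma}|$.
\end{enumerate}
In cases (1)--(3), we have $|w_\sigma|\le C't^{-\kappa}$ by \eqref{eq:prelim} and
\eqref{eq:rho}. In case (4), the same bound follows from \eqref{eq:reached}. Hence
$I(\sigma)\le C'\sigma^{-2\kappa}+C'I(2\sigma)$ for $\sigma\le1/2$. Iterating, we conclude
that $I(\sigma)\le C'\sigma^{-C'}$.

If $|m|\le\rho^2/4$, then $u\le-u_0/2$, and so $r\le C'k$ by \eqref{eq:r}. Given $t$,
choose $\sigma=t^{1+1/\gamma_1}$, which is allowed after decreasing $\alpha$. Then
$f_\sigma\le C't$ for these $m$ and all times in $[t/2,t]$. Fact \ref{F2} for the second
equation in \eqref{eq:system} now yields
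\begin{equation}\label{eq:near}
|U|\le C't^{-C'}\e^{-|v|^2/(9t)}\qquad\text{for }|m|\le\rho^2/5,\ |v|\le\rho .
\end{equation}

\medskip\noindent\emph{Step 4: return to \eqref{eq:reached}.}
Let $|x|<\rho_*\le\rho^2/240$. If $|v|\le\rho^2/5$, then \eqref{eq:near} applies. If
$|v|>\rho^2/5$ and $x\notin B$, take the ball of radius $r=\rho^2/30$ inside $B$ that is
closest to $x$. Its distance from $y$ is at least $\rho^2/10$. Lemma~\ref{lem:one} with
$M=C$ and $\varkappa=\rho_*/r$ gives
$|U|\le C't^{-\kappa}\exp((C\rho_*/r-\rho^4/625)/t)$. Choose $\rho_*$ so that the exponent
is negative. Altogether, $|U(t,x,y)|\le C't^{-C'}\G_t(x-y)$ for all $y\in\Lambda$. To
improve the constant in the exponent, write $U_t=U_{\eta t}S_1((1-\eta)t)$ with a small
fixed $\eta>0$, and use the Gaussian bound in \ref{F1}. Since $2/9>1/5$, this gives
\eqref{eq:reached} for $|x|<\rho_*$. The case $|y|<\rho_*$ is symmetric, using
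$U_t\approx S_2((1-\eta)t)U_{\eta t}$.
\end{proof}

\subsection{The leading term of the transfer kernel}

\begin{proposition}\label{prop:lead}
For each compact $\cJ\subset\Lambda$ and admissible $t$, there is a function $g_t$ such
that, for $x,x'\in\cJ$, $y\in\Lambda$ and $s\in\{t,2t\}$,
\begin{gather*}
|U(t,x,y)-g_t(x)q_t(x-y)|\le C\sqrt t\,\G_t(x-y),\\
-C\sqrt t\le g_t(x)\le C,\qquad|g_t(x)-g_s(x')|\le C(|x-x'|+\sqrt t).
\end{gather*}
\end{proposition}

\begin{proof}
Fix a connected open set $V\Subset\Lambda$ containing $\cJ\cup\overline\cO_0$. It is
reached, so all required estimates on $U$ hold when $|v|$ is bounded below. For
$\kappa\ge0$, consider the statement
\[
(\mathrm S_\kappa)\qquad|U|\le Ct^{-\kappa}\G_t(v)\quad
\text{on every compact subset of }V\times V,\text{ for admissible }t .
\]
It holds for some $\kappa$ by Proposition~\ref{prop:gauss}. Assume it, put
$\eta=t^{1/2-\kappa}$, and let $m$ range over a connected open set $V'\Subset V$
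containing $\cO_0$. By \ref{F2}, $|\nabla U|\le Ct^{-\kappa-1/2}\G_t(v)$ locally in
$V\times V$.

\medskip\noindent\emph{Step 1: a finite expansion.}
Multiply $U$ by a cut-off supported in $V\times V$. By \eqref{eq:system}, the product
solves the equation for $\partial_s-\Delta_v-\frac14\Delta_m$ on $\R^{2d}$ with a source
bounded by $Cs^{-\kappa-1/2}\G_s(v)$. Apply Duhamel's formula from time $t^2$ to time $t$.
The convolution in $m$ has mass one, and times $s\ge t/2$ contribute $O(\eta\G_t)$. For
$s\le t/2$, expand $q_{t-s}(v-v')$ by applying Taylor's formula to
$\lambda\mapsto q_{t-\lambda^2s}(v-\lambda v')$, with a remainder of order $k>4\kappa+1$.
The Taylor terms are multiples of derivatives of $q_t(v)$. The absolute remainder,
integrated against $\G_s(v')$, is $O((s/t)^{k/2}\G_t(v))$. Since
\[
t^{k/2-2\kappa}+\int_0^t(s/t)^{k/2}s^{-\kappa-1/2}\dd s\le C\eta,
\]
there are real polynomials $\mathsf p_t(m,\cdot)$ of degree less than $k$ such that, for
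small $|v|$,
\begin{equation}\label{eq:multipole}
U=\mathsf p_t(m,\sqrt t\,\nabla_v)q_t(v)+O(\eta\G_t(v)).
\end{equation}

\medskip\noindent\emph{Step 2: a transport equation.}
Let $\bar\theta=(\theta_1+\theta_2)/2$ and $\tilde\theta=\theta_2-\theta_1$. Subtract the
equations in Lemma~\ref{lem:U}(i) and evaluate the velocities at $m$. The error is
$O(|U|+|v||\nabla U|+|E|)$, so that
\[
\big(\nabla_v+\tfrac12\bar\theta(m)\big)\cdot\big(2\nabla_m+\tilde\theta(m)\big)U
=O(t^{-\kappa}\G_t(v)).
\]
Let $\chi(v)$ be a cut-off with small support that equals one near zero. For $|\xi|\le4$,
put
\[
\Phi(m,\xi)=\int\chi(v)\,\e^{\bar\theta(m)\cdot v/2-\ii\xi\cdot v/\sqrt t}\,U\dd v .
\]
Test the previous equation with the same factor, integrate by parts in $v$, and multiply
by $\sqrt t$. Moving $\nabla_m$ outside the integral costs $C\int\chi|v||U|\dd v=O(\eta)$.
Thus $\xi\cdot(2\nabla_m+\tilde\theta)\Phi=O(\eta)$. By \eqref{eq:multipole},
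$\Phi=\e^{-|\xi|^2}\mathsf p_t(m,\ii\xi)+O(\eta)$. For a segment $[m,m']\subset V'$ and
$\xi$ parallel to it with $1\le|\xi|\le4$, we conclude that
\begin{equation}\label{eq:transport}
\mathsf p_t(m',\ii\xi)=\exp\Big(-\frac12\int_{[m,m']}\tilde\theta\cdot\mathrm dl\Big)
\mathsf p_t(m,\ii\xi)+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 3: lowering the order.}
For $m$ in a compact subset of $\cO_0$, Lemma~\ref{lem:U}(ii) and \eqref{eq:pq} give
$\Phi=\e^{-|\xi|^2}+O(\sqrt t)$. Hence $\mathsf p_t(m,\cdot)=1+O(\eta)$ coefficientwise.
Suppose that the non-constant coefficients are $O(\eta)$ on a ball $B$, and let $B'$ be a
ball with $B\subset B'\subset V'$. For $m'\in B'$, use \eqref{eq:transport} with $m\in B$,
once for $\xi$ and once for $2\xi$. We find that
$\mathsf p_t(m',2\ii\xi)-\mathsf p_t(m',\ii\xi)=O(\eta)$ for all $\xi$ in some ball of
fixed radius. So the non-constant coefficients are $O(\eta)$ on $B'$, and by a finite
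chain of balls on every compact subset of $V'$.

With $g_t(m)=\mathsf p_t(m,0)$, we therefore have $U=g_t(m)q_t(v)+O(\eta\G_t)$. By
\eqref{eq:transport}, $g_t(m)=\exp(-\frac12\int\tilde\theta\cdot\mathrm dl)+O(\eta)$, where
the integral is taken along a polygonal path from the centre of $\cO_0$ to $m$. The path
has bounded length and does not depend on $t$. This proves
$(\mathrm S_{(\kappa-1/2)_+})$. After finitely many steps we reach $\kappa=0$. One more
step, now with $\eta=\sqrt t$, gives the stated bounds on $g_t$, and these allow us to
replace $g_t(m)$ by $g_t(x)$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Choose connected open sets with
$\cJ\cup\overline\cO_0\subset V_0\Subset V_1\Subset V_2\Subset\Lambda$, and apply
Proposition~\ref{prop:lead} on $\overline V_2$. For admissible $t$, define
\[
D=U_{2t}Q_1U_t^*-S_2(2t)Q_2S_2(t)^*
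=\int_0^\infty\big(U_{2t+s}U_{t+s}^*-S_2(2t+s)S_2(t+s)^*\big)\dd s .
\]
On $V_2\times V_2$, the Gaussian bounds and the exponential decay for large times give
$|D(x,y)|\le C\int_t^\infty\e^{-\cc s}\G_s(x-y)\dd s$. Hence, for $\eta\le1$,
\begin{equation}\label{eq:Dbounds}
|D|\le Ct^{-d},\qquad\int_{V_2\times V_2}\one_{\{|x-y|<\eta\}}|D|\le C\eta .
\end{equation}
By Lemma~\ref{lem:U}(i) and \eqref{eq:lyap},
$A_2D+DA_2^*\approx S_2(2t)S_2(t)^*-U_{2t}U_t^*$. Proposition~\ref{prop:lead} and
\eqref{eq:pq} turn this into the elliptic equation
\begin{equation}\label{eq:ell}
(A_{2,x}+A_{2,y})D=(1-g_t(x)^2)q_{3t}(x-y)+O\big(\sqrt t\,\G_t(x-y)\big)
\quad\text{on }V_2\times V_2 .
\end{equation}
On $\cO_0\times\cO_0$, Lemma~\ref{lem:U}(ii) allows us to replace $U$ by $S_1$. There,
\[
D\approx\Gamma_1(t)-\Gamma_2(t)
-\int_0^t\big(S_1(t+s)S_1(s)^*-S_2(t+s)S_2(s)^*\big)\dd s,
\]
so Lemma~\ref{lem:response} gives $|D|\le C\G_t(x-y)$ on this set.

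The set $\{(x,y)\in V_2\times V_2:x\ne y\}$ is connected if $d\ge2$. If $d=1$, it has two
components, and both meet $\cO_0\times\cO_0$. Let $\eta$ be small, and take
$(x,y)\in V_1\times V_1$ with $|x-y|\ge\eta$. We can join this point to a fixed ball in
$\cO_0\times\cO_0$, away from the diagonal, by a chain of at most $C\log(1/\eta)$ balls as
in \ref{F5}, on all of which $|v|\ge\eta/2$. To do so, move away from the diagonal with
geometrically growing radii, and then use a bounded number of further steps. On the chain,
the right-hand side of \eqref{eq:ell} is at most $Ct^{-d}\e^{-\cc\eta^2/t}$. Iterating
\ref{F5} gives
\[
|D(x,y)|\le Ct^{-d}\exp(-\cc\eta^{C_3}/t)
\]
for some $C_3\ge2$. Put $\eta=t^{1/(2C_3)}$. Together with \eqref{eq:Dbounds}, this shows
that $\norm D_{L^1(V_1\times V_1)}\le C\eta$.

Now test \eqref{eq:ell} with $z(x)\chi(y)$, where $\chi\in C_c^\infty(V_1)$ is fixed and
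equals one on a fixed neighbourhood of the support of $z$. We get
$|\int(1-g_t^2)z|\le C\eta\norm z_{C^2}$. Take for $z$ a mollifier whose width is a small
power of $t$. The bounds on $g_t$ in Proposition~\ref{prop:lead} then give
$|g_t-1|\le Ct^\cc$ on $V_0$.

Consequently, for $z,z'\in C_c^\infty(V_0)$, we have $U_tz=z+O(t^\cc\norm z_{C^1})$ and
$U_t^*z'=z'+O(t^\cc\norm{z'}_{C^1})$ on $V_0$. By Lemma~\ref{lem:U}(i),
$\ip{A_1z}{U_t^*z'}-\ip{U_tz}{A_2^*z'}=\ip{E(t)z}{z'}$. Therefore
\[
|\ip{(A_1-A_2)z}{z'}|\le Ct^\cc\norm z_{C^2}\norm{z'}_{C^2}.
\]
Let $z$ be equal near $\cJ$ to $1$, and then to each coordinate function. Since the
coefficients are uniformly H\"older, interpolation bounds $c_1-c_2$ and
$\theta_1-\theta_2$ on $\cJ$ by $Ct^\cc$. Finally, choose the smallest admissible $t$,
which is a positive power of $\tau=|\log\epsilon|^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
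By Assumption W and \eqref{eq:lip}, the bias of $\hat\Gamma(t,x,y)$ is at most
$C(\delta+h)t^{-(d+1)/2}$. All covariances of the processes $X_{\delta,k}$ at lag $s$ are
bounded by $C\e^{-|s|/L}$. By Wick's formula, the variance of $\hat\Gamma(t,x,y)$ is then
at most $C\delta^{-2d}/T$. Since \eqref{eq:est} implies
$\norm{\Gamma_{\hat A}-\Gamma_A}_\cO\le2\norm{\hat\Gamma-\Gamma_A}_\cO+T^{-1/2}$, we obtain
$\E_A\norm{\Gamma_{\hat A}-\Gamma_A}_\cO^2\le Cr_T^2$. Outside an event of probability at
most $Cr_T$, Theorem~\ref{thm:stab} applies with $\epsilon=\sqrt{r_T}$. On that event the
loss is bounded by a constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The field $X_j/\sigma_j$ solves \eqref{eq:spde} with the operator
$\sigma_j^{-1}A_j\sigma_j$. This operator has velocity $\theta_j+2\nabla\log\sigma_j$ and
belongs to $\cA(\beta,L')$ for some $L'$. The stated conditions are thus sufficient.
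Conversely, the quadratic variation of $\ip{X_j}z$ is $t\norm{\sigma_jz}^2$ for
$z\in C_c^\infty(\cO)$. Equal laws therefore give $\sigma_1=\sigma_2$ on $\cO$, and
Theorem~\ref{thm:stab} applies to the fields $X_j/\sigma_j$. In particular,
$\theta_1-\theta_2=2\nabla\log(\sigma_2/\sigma_1)$. If both velocities are divergence free,
then $\log(\sigma_2/\sigma_1)$ is harmonic. It vanishes on $\cO$, hence on $\Lambda$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in Mandache's work on instability \cite{Man}, we use perturbations of high angular
frequency. We compare their laws by a coupling.

Let $\cO^+\Subset\Lambda$ be a ball containing $\overline\cO$ whose closure does not contain
$x_0$. Choose $\rho>0$ and the origin so that $x_0=(\rho/2,0,\dots,0)$ and
$B_{6\rho}\subset\Lambda\setminus\cO^+$. Let $\phi$ be the polar angle in the first two
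coordinates. Take $\chi\in C_c^\infty(B_\rho)$ independent of $\phi$, equal to one near
$x_0$ and zero near the axis of rotation. For an odd integer $n$, put
\[
\Psi=\cc n^{-\beta-1}\chi\sin(n\phi),\qquad
\theta_\pm=\pm(\partial_2\Psi,-\partial_1\Psi,0,\dots,0),\qquad
A_\pm=\Delta+\theta_\pm\cdot\nabla-1 .
\]
The fields are divergence free, $A_\pm\in\cA$ for small $\cc$, and
$|\theta_+(x_0)-\theta_-(x_0)|\asymp n^{-\beta}$.

On balls centred at zero, let $J$ multiply the angular mode $\e^{\ii l\phi}$ by $(-1)^j$,
where $|l-jn|<n/2$. It is a real orthogonal involution which commutes with $\Delta$ and
with radial functions. Since $\theta_+\cdot\nabla$ shifts $l$ by $\pm n$, we have
$JA_+^*=A_-^*J$. The projection $\Pi=(I-J)/2$ keeps only modes with $|l|>n/2$. Let
$\tilde J$ be the orthogonal involution of $L^2(\Lambda)$ that acts as $J$ on $B_{4\rho}$
and as the identity elsewhere.

For $x\in\cO^+$, put $u_\pm(t)=p_\pm(t,x,\cdot)$. In the shell $\{\rho<|y|<5\rho\}$, the
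function $w=\Pi u_+$ solves $(\partial_t-\Delta+1)w=0$ with zero initial value, and its
space-time $L^2$ norm is bounded by \ref{F1}. For a radial cut-off $\zeta$ in the shell, the
angular frequency bound and the energy identity give
\[
\frac{n^2}{100\rho^2}\int_0^\infty\norm{\zeta w}^2\dd t
\le\int_0^\infty\norm{\nabla(\zeta w)}^2\dd t\le\int_0^\infty\norm{w\nabla\zeta}^2\dd t .
\]
Iterating over about $\cc n$ nested shells shows that $w$ and $\nabla w$ have space-time
$L^2$ norm at most $C\e^{-\cc n}$ on $\{2\rho<|y|<4\rho\}$. Let $\chi_1$ be radial, equal to
one on $B_{2\rho}$ and supported in $B_{3\rho}$. The function $u'=u_+-2\chi_1\Pi u_+$ has
the same initial value as $u_-$, and
\[
(\partial_t-A_-^*)u'=2[\Delta,\chi_1]w,\qquad u'-\tilde Ju_+=2(\one_{B_{4\rho}}-\chi_1)w .
\]
Hence $\int_0^\infty\norm{u_--\tilde Ju_+}^2\dd t\le C\e^{-\cc n}$, uniformly in
$x\in\cO^+$.

Let $X_+$ be the stationary solution for $A_+$ driven by $W$, and let $X_-$ be that for
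$A_-$ driven by $\tilde JW$. On $\cO^+$, their difference is
\[
Y(t,x)=(X_--X_+)(t,x)=\int_{-\infty}^t\ip{(\tilde Ju_--u_+)(t-s)}{\mathrm dW(s)},
\]
so $\E Y(t,x)^2\le C\e^{-\cc n}$. The two noises coincide on $\cO^+$, and therefore
$(\partial_t-\Delta+1)Y=0$ there. Let $\chi_2(t,x)$ be a fixed product cut-off supported in
$(-1,\infty)\times\cO^+$ and equal to one on $[0,\infty)\times\cO$. The process
$F=(\partial_t-\Delta+1)(\chi_2Y)$ is adapted, and
$\E\int_{-1}^T\norm F^2\dd t\le CT\e^{-\cc n}$ by \ref{F2}. Now $X_++\chi_2Y$ agrees with
$X_-$ on $[0,T]\times\cO$, and it is the solution for $A_+$ driven by $W+\int F\dd t$.

For an adapted drift $F$, the Kullback--Leibler divergence of the law of $W+\int F\dd t$
from that of $W$ is at most $\frac12\E\int\norm F^2\dd t$. This is a consequence of
Girsanov's theorem; see \cite[Proposition 1]{Leh}, whose proof applies to cylindrical
Brownian motion. The divergence between the two laws of the observations is thus at most
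$CT\e^{-\cc n}$. For a suitable odd $n\asymp\log T$, it is at most $1/2$. By Pinsker's
inequality, the total variation distance is then at most $1/2$, and Le Cam's two-point
argument completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHN} A.~D. Agaltsov, T.~Hohage and R.~G. Novikov. Global uniqueness in a passive
inverse problem of helioseismology. \emph{Inverse Problems} 36 (2020).
\bibitem{AK} G.~Alessandrini and K.~Kim. Single-logarithmic stability for the Calder\'on
problem with local data. arXiv:1202.5485 (2012).
\bibitem{AR} R.~Altmeyer and M.~Rei\ss. Nonparametric estimation for linear SPDEs from
local measurements. \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{ATW} R.~Altmeyer, A.~Tiepner and M.~Wahl. Optimal parameter estimation for linear
SPDEs from multiple measurements. \emph{Ann. Statist.} 52 (2024).
\bibitem{Bel} M.~I. Belishev. Recent progress in the boundary control method.
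\emph{Inverse Problems} 23 (2007).
\bibitem{Bui} L.~Buisson. Recovery of coefficients for a convection-diffusion equation from
partial data. arXiv:2607.13778 (2026).
\bibitem{CNS} J.~Cheng, G.~Nakamura and E.~Somersalo. Uniqueness of identifying the
convection term. \emph{Commun. Korean Math. Soc.} 16 (2001).
\bibitem{Esc} L.~Escauriaza. Carleman inequalities and the heat operator.
\emph{Duke Math. J.} 104 (2000).
\bibitem{FG} E.~Fern\'andez-Cara and S.~Guerrero. Global Carleman inequalities for parabolic
systems and applications to controllability. \emph{SIAM J. Control Optim.} 45 (2006).
\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov. \emph{Controllability of Evolution
Equations}. Seoul National University, 1996.
\bibitem{HLOS} T.~Helin, M.~Lassas, L.~Oksanen and T.~Saksala. Correlation based passive
imaging with a white noise source. \emph{J. Math. Pures Appl.} 116 (2018).
\bibitem{Hor} L.~H\"ormander. Pseudo-differential operators and non-elliptic boundary
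problems. \emph{Ann. of Math.} 83 (1966).
\bibitem{HR} M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood
estimators for parabolic stochastic PDE's. \emph{Probab. Theory Related Fields} 103 (1995).
\bibitem{KKLO} Y.~Kian, Y.~Kurylev, M.~Lassas and L.~Oksanen. Unique recovery of lower order
coefficients for hyperbolic equations from data on disjoint sets.
\emph{J. Differential Equations} 267 (2019).
\bibitem{KLU} K.~Krupchyk, M.~Lassas and G.~Uhlmann. Determining a first order perturbation
of the biharmonic operator by partial boundary measurements. \emph{J. Funct. Anal.} 262
(2012).
\bibitem{KL} Y.~Kurylev and M.~Lassas. Gelf'and inverse problem for a quadratic operator
pencil. \emph{J. Funct. Anal.} 176 (2000).
\bibitem{LL} J.~Le Rousseau and G.~Lebeau. On Carleman estimates for elliptic and parabolic
operators. Applications to unique continuation and control of parabolic equations.
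\emph{ESAIM Control Optim. Calc. Var.} 18 (2012).
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{Lie} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}.
World Scientific, 1996.
\bibitem{Lun} A.~Lunardi. \emph{Analytic Semigroups and Optimal Regularity in Parabolic
Problems}. Birkh\"auser, 1995.
\bibitem{Man} N.~Mandache. Exponential instability in an inverse problem for the
Schr\"odinger equation. \emph{Inverse Problems} 17 (2001).
\bibitem{Ouh} E.~M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton
University Press, 2005.
\bibitem{PR} G.~Pasemann and M.~Rei\ss. Information bounds for inference in stochastic
evolution equations observed under noise. arXiv:2505.14051 (2025).
\bibitem{ST} C.~Strauch and A.~Tiepner. Nonparametric velocity estimation in stochastic
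convection-diffusion equations from multiple local measurements. arXiv:2402.08353 (2024).
\bibitem{ZDJ} Y.~Zheng, Z.~Duan and S.~Jing. Logarithmic stability from finite-time boundary
measurements in an infinite slab. arXiv:2611.30630 (2026).
\end{thebibliography}
\end{document}
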